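# Uniform Hypergraph Partitioning: Limits of the Matrix Reduction and When More Samples Hurt

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghoshdastidar and Dukkipati (2017) partition a weighted $m$-uniform hypergraph by sampling $N$ edges and reducing them to an $n\times n$ matrix. They show that order $nk^{2m-1}(\ln n)^2$ samples suffice for $k$ planted classes. We determine, up to constant factors, the sample sizes at which any method can recover the partition from this matrix. For every $m\ge3$, the answer has two consequences.

(i) If $k\ge n^{1/(m+1)}$, then order $nk^{2m-3}\ln k$ samples are necessary and sufficient. The known bound can be improved by a factor of order $k^2\ln n$ and no more, and the reduction itself wastes a factor of $k^{m-2}$.

(ii) For an explicit range of smaller $k$, there is no single threshold. As $N$ grows, recovery is impossible, then possible, then impossible, and finally possible again. There are also unweighted models in which the exact matrix hides the partition from every estimator, while a subsampled matrix reveals it exactly.

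## 1. Introduction

A common way to cluster a hypergraph is to replace each edge by a clique and to cluster the resulting weighted graph (Agarwal et al., 2005). The tensor trace maximisation (TTM) algorithm studied by Ghoshdastidar and Dukkipati (2017) is of this kind. Its sampled variant builds an unbiased estimate $\widehat A$ of the graph's adjacency matrix $A$ from $N$ random edges, and uses nothing else afterwards. In the symmetric planted model, with edges sampled in proportion to their weights, they prove weak consistency when

$$N>Cnk^{2m-1}(\ln n)^2, \tag{1}$$

provided that the hypergraph is not too sparse. They argue that the reduction to a matrix retains the information needed for partitioning, and they ask for the minimum sample size irrespective of the algorithm.

Later work supports the reduction in the regime that has received most attention. Kim et al. (2018) and Gaudio and Joshi (2023) studied recovery from the matrix for two classes and logarithmic degrees. Bresler et al. (2024) showed that nothing is lost there, because the hypergraph can be reconstructed from its matrix.

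The guarantee (1), however, allows $k$ to grow polynomially. The degrees must then be polynomial too, and the cliques may overlap too much to be separated. To our knowledge, no lower bound for arbitrary estimators was known in this regime beyond those that already hold when the whole hypergraph is observed.

### 1.1 Contributions in this Paper

Let $\varepsilon$ be the relative excess weight of an edge that lies within a class. We show that recovery from the matrix is governed by

$$\Lambda=\frac{\varepsilon^2N}{n\,k^{m-1}\,\theta^{\,m-2}},\qquad\text{where}\quad \theta=\min\left\{k,\ \max\left\{1,\ \frac{N^{(m+1)/2}}{n^{m}}\right\}\right\}. \tag{2}$$

Our first result, Theorem 1 in Section 3, states that maximum likelihood mislabels at most $n\exp(-c\Lambda)$ vertices when $\Lambda\ge C\ln k$. This estimator is an exhaustive search, and we make no claim of efficiency.

The main result is the matching lower bound, Theorem 5 in Section 4. The matrix carries at most $Cn\Lambda+o(n)$ nats about the labels. Hence every estimator mislabels almost all vertices when $\Lambda=o(\ln k)$.

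The quantity $\Lambda$ is not monotone in $N$. For example, let $m=3$ and $k=n^{2/9}$, and fix $\varepsilon$. Ignoring logarithmic factors, the two theorems give the following picture.

| Sample size | Best possible outcome from $\widehat A$ |
|---|---|
| $N\ll n^{13/9}$ | almost all vertices mislabelled |
| $n^{13/9}\ll N\ll n^{14/9}$ | exact recovery |
| $n^{14/9}\ll N\ll n^{15/9}$ | almost all vertices mislabelled |
| $N\gg n^{15/9}$ | exact recovery |

Here (1) requires $N\gg n^{19/9}$.

Sections 3 and 4 derive the theorems from a series of lemmas. The lemmas and corollaries are proved in the appendix, after the concluding Section 5.

### 1.2 Notations

Fix $m\ge3$ and $\eta\in(0,1)$, and put $s=\binom m2$. The positive constants $c,C$ depend only on $m$ and $\eta$, and may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$, and $f\ll g$ if $f=o(g)$. The number $n$ is always large. Entropy, mutual information and relative entropy are denoted by $\mathrm{Ent}$, $I$ and $\mathrm{KL}$, with natural logarithms.

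Let $\mathcal V=\{1,\dots,n\}$, and let $\mathcal E$ be the collection of its $m$-subsets, called edges. For $e\in\mathcal E$, the matrix $R_e$ has $(R_e)_{ij}=1$ if $i,j$ are distinct members of $e$, and zero otherwise. A vector of multiplicities $H=(H_e)_{e\in\mathcal E}$ has *count matrix* $\partial H=\sum_eH_eR_e$. An edge $e$ is a *clique* of a matrix $M$ if $M_{ij}>0$ for all distinct $i,j\in e$.

## 2. Formal Description of the Problems

Let $\psi:\mathcal V\to\{1,\dots,k\}$ be the hidden labelling, and put $L=n/k$. We call $\psi$ *balanced* if all class sizes lie in $[0.9L,1.1L]$. The error of an estimate $\psi'$ is

$$\mathsf{Err}(\psi,\psi')=\min_\sigma|\{i:\psi_i\ne\sigma(\psi'_i)\}|,$$

where $\sigma$ ranges over permutations of the labels.

An edge is *pure* if it lies within one class. As in the symmetric model of Ghoshdastidar and Dukkipati (2017), the weight $w_e$ has mean $\alpha_n(p+q)$ if $e$ is pure, and $\alpha_nq$ otherwise. Put $\varepsilon=p/q$ and $b_e=1+\varepsilon\mathbf 1\{e\text{ is pure}\}$. The parameters are known to the estimator, and throughout we assume

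$$\ln n\le k\le n^{1-\eta},\qquad n^{-1/\eta}\le\varepsilon\le1/\eta. \tag{3}$$

Under (3), independent uniform labels are balanced with probability $1-o(1)$. We consider two instances of the model.

**The sampled setting.** The weights equal their means. We draw $N$ edges with replacement, with probabilities proportional to $w_e$, and $H_e$ counts the draws of $e$. The estimator sees only the matrix of Sampled TTM,

$$\widehat A=\frac{(m-2)!\,\alpha_nq\,\omega}{N}\,\partial H,\qquad\text{where }\omega=\sum_eb_e.$$

The entries of $\partial H$ sum to $2sN$, so observing $\widehat A$ is equivalent to observing $(\partial H,\omega)$.

**The unweighted setting.** The $H_e=w_e$ are independent Bernoulli variables with means $\mu b_e$, where $\mu=\alpha_nq$. This is the usual hypergraph block model. The estimator sees only the matrix of TTM, $A=(m-2)!\,\partial H$. Here we define $N=\mu\binom nm$.

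The proofs also use a **Poisson setting** of rate $\mu$, in which the $H_e$ are independent Poisson variables with means $\mu b_e$, and again $N=\mu\binom nm$. In every setting, $M=\partial H$. With a rate $\mu$ we associate

$$d=\mu\tbinom{n-1}{m-1},\quad \rho=\mu n^{m-2},\quad \bar\rho=\max\{\rho,n^{-2/(m+1)}\},\quad y=n\bar\rho^{\,(m+1)/2},\quad x=y^{-(m-2)}.$$

Thus $y\ge1$, and

$$\Lambda\asymp\frac{\varepsilon^2d}{k^{m-1}\min\{k,y\}^{m-2}}. \tag{4}$$

Changing $\mu$ by a constant factor changes all these quantities by constant factors. If $y\le k$, then $\bar\rho\le n^{-c}$. Direct calculation gives

$$\rho\bar\rho^{\,s-1}=\frac\mu x=\max\{\mu,\rho^s\},\qquad n^{m-r}\bar\rho^{\,s-\binom r2}=\left(y\bar\rho^{\,(r-2)/2}\right)^{m-r}\quad(2\le r<m). \tag{5}$$

### 2.1 A Look at Related Results and Techniques

The closest result is due to Bresler et al. (2025). They show that almost all edges of a homogeneous random hypergraph can be recovered from its matrix when the degree exponent is below $(m-1)/(m+1)$, and that partial recovery is impossible above it. This is the point where $\theta$ starts to grow. Morgan and Guo (2026) extend the positive result to mixed edge sizes. Failure to recover edges does not imply failure to recover classes. Indeed, Theorem 1 shows that the classes can remain recoverable polynomially beyond that point.

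For a growing number of classes, Chen and Xu (2016) treat graphs. Cole and Zhu (2020) use the matrix in an algorithm for dense hypergraphs with $k=O(\sqrt n)$. Their lower bound, like those of Liang et al. (2021), applies to the whole hypergraph, and so cannot measure the cost of the reduction. Alaluusua and Vinay Kumar (2026) give spectral guarantees for a planted clique observed through the matrix, and leave the limits of inference from it for future work.

Several ingredients of our proofs have earlier sources.

- Clique probability estimates like Lemma 2 appear in Bresler et al. (2025), as does the comparison between the entropies of a hypergraph and its matrix.
- Packing cliques to obtain concentration is an idea of Bollobás (1988).
- Writing the score of a sum as a conditional expectation is standard in entropic limit theorems (see Kontoyiannis et al., 2005).
- Lemma 12 adapts the pinning argument of Montanari (2008) and Raghavendra and Tan (2012), in the spirit of the finite de Finetti theorem of Gavalakis and Kontoyiannis (2021).

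## 3. Consistency of Maximum Likelihood under the Planted Partition Model

Let $\widehat\psi$ maximise the likelihood of $M$ over balanced partitions.

**Theorem 1.** *Assume (3), and consider the sampled or the unweighted setting with any balanced $\psi$. There exist $c,C>0$ such that, if $\Lambda\ge C\ln k$, then with probability $1-o(1)$,*

$$\mathsf{Err}(\psi,\widehat\psi)\le n\exp(-c\Lambda).$$

Informally, the three branches of (2) arise as follows. When $\theta=1$, a constant fraction of the cliques of $M$ are true edges. When $1<\theta<k$, each true edge is accompanied by about $\theta^{m-2}$ accidental cliques, and these accumulate faster than the signal. When $\theta=k$, summing entries of $M$ does as well as counting cliques.

### 3.1 Proof of Theorem 1

The first lemma controls accidental cliques. It is also used in Section 4.

**Lemma 2.** *Let $\rho\le1$, and let the $H_e$ be independent Poisson variables with means at most $C\mu$. For any $j\ge1$ distinct pairs within one edge, the probability that $M$ is positive on all of them is $O(\rho\bar\rho^{\,j-1})$.*

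Now fix balanced $\psi,\psi'$ with $\mathsf{Err}(\psi,\psi')=\Delta\ge1$. Let $\mathcal P$ be the set of pairs joined by $\psi$ and separated by $\psi'$. Let $\mathcal F$ be the set of edges that are pure for $\psi$ but not for $\psi'$.

**Lemma 3.** *We have $|\mathcal P|\ge\Delta L/9$ and $|\mathcal F|\ge c\Delta L^{m-1}$.*

**Lemma 4.** *In the Poisson and unweighted settings, there are a statistic $T(M)$, non-decreasing in each entry, and a number $T_0$ such that*

$$\mathsf P_\psi(T\le T_0)+\mathsf P_{\psi'}(T>T_0)\le2\exp(-c\Delta\Lambda).$$

Let $P_\psi$ be the law of $M$ under $\psi$. The probability that $\widehat\psi$ is the partition $\psi'$ is at most $\sum_z\min\{P_\psi(z),P_{\psi'}(z)\}$. This sum is symmetric in $\psi,\psi'$, and is at most the total error of any test between them. We claim that, for some $c_1>0$, it is at most

$$6\sqrt N\exp(-c_1\Delta\Lambda). \tag{6}$$

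In the unweighted setting, this follows from Lemma 4. The sampled setting is the Poisson setting of rate $\mu_\psi=N/\omega(\psi)\asymp N/n^m$, conditioned on having $N$ edges. That event has probability at least $1/(3\sqrt N)$. By symmetry, assume $\mu_\psi\ge\mu_{\psi'}$, and apply Lemma 4 at rate $\mu_{\psi'}$. Since $T$ is non-decreasing, raising the rate under $\psi$ to $\mu_\psi$ can only decrease $\mathsf P_\psi(T\le T_0)$. This proves (6).

At most $(3nk/\Delta)^\Delta$ partitions lie at distance $\Delta$ from $\psi$. Let $c_2\le c_1/4$, and let $\Delta_0$ be the least integer exceeding $n\exp(-c_2\Lambda)$. If $\Lambda\ge C\ln k$ and $\Delta\ge\Delta_0$, this count is at most $\exp(c_1\Delta\Lambda/2)$. Hence

$$\mathsf P\big(\mathsf{Err}(\psi,\widehat\psi)\ge\Delta_0\big)\le C\sqrt N\exp(-c_1\Delta_0\Lambda/2).$$

Either $\Lambda\ge(\ln n)/(2c_2)$ or $\Delta_0\ge\sqrt n$. In both cases, $\Delta_0\Lambda\ge\max\{\Lambda,(\ln n)/(2c_2)\}$. Since $N\le n^C\Lambda$, the bound is $o(1)$ for small enough $c_2$. ∎

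## 4. A Lower Bound for All Methods Based on the Matrix

We now show that the condition in Theorem 1 cannot be weakened by more than a constant factor.

**Theorem 5.** *Assume (3), and let the labels be independent and uniform. Consider the sampled setting with any $N$, or the unweighted setting with $N\le n^{(m+1)/2}/\ln n$. The mutual information between $\psi$ and the observed matrix is at most $Cn\Lambda+o(n)$. Consequently, for every fixed $\gamma\in(0,1)$ and every estimator $\psi'$ based on that matrix,*

$$\mathsf P\big(\mathsf{Err}(\psi,\psi')\le(1-\gamma)n\big)\le\frac{C\Lambda}{\gamma\ln k}+o(1).$$

### 4.1 A Special Case

Let $p,q>0$ be fixed, let the labels be independent and uniform, and let $k=\lceil n^\nu\rceil$ with $0<\nu<1$. Constants may now depend on $p,q,\nu$. Define

$$N_1=nk^{m-1}\ln k,\qquad N_2=\left(\frac{n^{m^2-2m-1}}{k^{m-1}\ln k}\right)^{1/(s-2)},\qquad N_3=nk^{2m-3}\ln k,$$

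and

$$\nu_0=\frac{m-1}{2m^2-m-5},\qquad \nu_1=\frac1{m+1}.$$

For every $m\ge3$, we have $\nu_0<\nu_1$. We say that a matrix *reveals* the partition if some estimator has zero error with probability $1-o(1)$. It *hides* the partition if every estimator has $\mathsf{Err}/n\to1$ in probability.

**Corollary 6.** *In the sampled setting, the following hold.*

1. *If $\nu<\nu_0$, then $\widehat A$ hides the partition for $N\ll N_1$ and reveals it for $N\ge CN_1$.*
2. *If $\nu_0<\nu<\nu_1$, then $N_2/N_1$ and $N_3/N_2$ grow polynomially in $n$. The matrix $\widehat A$ reveals the partition for $CN_1\le N\le cN_2$ and for $N\ge CN_3$. It hides the partition for $N\ll N_1$ and for $N_2\ll N\ll N_3$.*
3. *If $\nu\ge\nu_1$, then $\widehat A$ hides the partition for $N\ll N_3$ and reveals it for $N\ge CN_3$.*

Thus, whenever $\nu>\nu_0$, the best possible guarantee of the form (1) is $N\ge CN_3$. The analysis of Sampled TTM treats sampling as a source of additional error. The next result shows that sampling can also be what makes recovery possible.

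**Corollary 7.** *Let $\nu_0<\nu<\nu_1$, and consider the unweighted setting with $N=(kn^m)^{2/(m+1)}$. The exact matrix $A$ hides the partition. If each edge is first retained independently with probability $k^{-2/(m+1)}$, the resulting matrix reveals it.*

**Remark 8.** If $H$ itself is observed, both theorems hold with $\theta$ replaced by 1. For Theorem 1, use $T=\sum_{e\in\mathcal F}H_e$ and Bernstein's inequality in Lemma 4. For Theorem 5, use inequality (10) in the appendix in place of Lemma 13. The cost of the reduction is therefore the factor $\theta^{m-2}$.

### 4.2 Proof of Theorem 5

The entries of $M$ are dependent, and $M$ has no independent noise on pairs in which a signal could be hidden. We therefore avoid approximating its law. The proof has three parts: (i) the posterior mean of a single edge is small, (ii) a few edges at one vertex are nearly independent under the posterior, and (iii) these facts bound the information about one label.

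We begin with a stability property.

**Lemma 9.** *Let $H,H'$ and a discrete variable $\Theta$ be jointly distributed, with $\mathsf E\sum_e|H_e-H'_e|\le\delta$. Then*

$$|I(\Theta;\partial H)-I(\Theta;\partial H')|\le2\delta\big(1+\ln(1+n^m/\delta)\big).$$

*The same holds with $H,H'$ in place of their count matrices.*

The next three lemmas concern Poisson hypergraphs with no planted partition. In each, $\phi_e=\mathsf E[H_e\mid M]$.

**Lemma 10.** *If all edges have rate $\mu$ and $\rho\le1$, then $\mathsf E\phi_e^{1+a}\le C_a\mu x^a$ for every integer $a\ge1$, where $C_a$ depends only on $a$ and $m$.*

Fix a vertex $v$, and put $\kappa=4k$.

**Lemma 11.** *Suppose that $y\le k$. Let the edges avoiding $v$ have rate $\mu$, and let those through $v$ have a common rate in $[\mu/4,\mu]$. Then*

$$\Psi:=\mathsf E\sum_{e,e'\ni v}\phi_e\phi_{e'}\left(\kappa^{|e\cap e'|-1}-1\right)\le Cdk^{m-1}x.$$

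**Lemma 12.** *Let the edges avoiding $v$ have rate $\mu$. Let those through $v$ be $X+X^0$, where $X$ and $X^0$ independently consist of $\mathrm{Poisson}(\tau)$ and $\mathrm{Poisson}(\lambda)$ many independent uniform edges through $v$. Put $\beta=\tau/(\tau+\lambda)$, and let $\Pi_M$ be the product Poisson law with means $(\beta\phi_e)_{e\ni v}$. For every $\tau>0$, there is $\lambda\in[d/4,d/2]$ such that*

$$\mathsf E\,\mathrm{KL}(P_{X\mid M}\,\|\,\Pi_M)\le\frac{C\tau^2\ln n}d.$$

We now plant the class of $v$ alone. Let $S=\{u\ne v:\psi_u=\psi_v\}$. Let $H^0$ be Poisson with rate $\mu$ on all edges. Independently, let $X^*$ be Poisson with rate $\varepsilon\mu$ on the edges $e$ with $v\in e\subseteq S\cup\{v\}$.

**Lemma 13.** *For every $\mu>0$, we have $J(\mu):=I\big(S;\partial(H^0+X^*)\big)\le C\Lambda$.*

Consider first the Poisson setting. The hypergraph is $H^0+X^*+Y$, where $Y$ is Poisson with rate $\varepsilon\mu$ on the pure edges avoiding $v$. Given the other labels $\psi_{-v}$, the variable $Y$ is independent of $(\psi_v,H^0,X^*)$. Revealing $Y$ gives

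$$I(\psi_v;M\mid\psi_{-v})\le I\big(\psi_v;\partial(H^0+X^*)\mid\psi_{-v}\big)\le I\big(\psi;\partial(H^0+X^*)\big)=J(\mu).$$

Since the labels are independent, the chain rule yields

$$I(\psi;M)\le\sum_vI(\psi_v;M\mid\psi_{-v})\le Cn\Lambda. \tag{7}$$

For the unweighted setting, note that Bernoulli and Poisson variables of mean $u$ can be coupled at expected distance $2(u-1+\exp(-u))\le u^2$. The two hypergraphs can thus be coupled at expected distance at most $CN^2/n^m\le Cn/(\ln n)^2$. By Lemma 9, the bound (7) holds with an additional term $o(n)$.

For the sampled setting, we may assume $N\ge\sqrt n$, since otherwise $\mathrm{Ent}(\widehat A)=o(n)$. Let $M_j$ be the count matrix of $j$ samples, and let $I_j=I(\psi;M_j\mid\omega)$. Samples are independent given $\psi$, so $I_N\le I_j+I_{N-j}$.

In the Poisson setting, the number of edges is determined by $M$ and has law $\mathrm{Poisson}(\mu\omega)$ given $\psi$. Given that it equals $j$, the matrix has the law of $M_j$. Moreover, $I(\psi;M\mid\omega)\le I(\psi;M)$, because $\omega$ is a function of $\psi$.

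Average (7) over $\mu\binom nm\in[cN,N]$, where $c$ is small enough that $\mu\omega$ covers $[N/6,N]$ for every $\omega$. For $N/3\le j\le2N/3$, concentration of the gamma distribution gives $\int_{N/6}^N\mathsf P(\mathrm{Poisson}(u)=j)\,du\ge1/2$. Each such $j$ therefore receives weight at least $c/N$, whatever the value of $\omega$. Hence

$$I_N\le\frac CN\sum_{N/3\le j\le2N/3}I_j\le Cn\Lambda.$$

As $\omega$ takes at most $n^m$ values, $I(\psi;\widehat A)\le I_N+m\ln n$.

Finally, if $\psi'$ were independent of $\psi$, the event $\mathsf{Err}\le(1-\gamma)n$ would have probability at most $k!\,2^nk^{-\gamma n}=k^{-(\gamma-o(1))n}$. By Fano's inequality, its actual probability is at most $(Cn\Lambda+o(n))/((\gamma-o(1))n\ln k)$. ∎

## 5. Conclusion

We have characterised, up to constant factors, when the matrix of Sampled TTM permits recovery of a planted partition. The reduction divides the effective sample size by $\theta^{m-2}$. Over a polynomial range, this factor grows faster than the sample size itself. Some questions remain.

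*(i) What are the sharp constants?* Inequality (7) conditions on all other labels, and we do not expect it to give the right constant.

*(ii) What can be achieved in polynomial time?* In particular, we do not know an efficient method in the window between $N_1$ and $N_2$.

*(iii) What is lost by a partial reduction?* One may keep the counts of triples or larger subsets. Our proof uses the sparsity of the row of $M$ at $v$ when $y\le k$, and would need a replacement for this property.

## Appendix A. Proofs of Technical Lemmas and Corollaries

We use three elementary facts. If $H_e$ is Poisson with mean $\mu$ and is independent of the other multiplicities, then for $F\ge0$,

$$\mathsf E[\phi_eF(M)]=\mathsf E[H_eF(M)]=\mu\,\mathsf EF(M+R_e). \tag{8}$$

By comparison with the geometric law, a non-negative integer variable of mean $u$ has entropy at most

$$g(u)=u+u\ln(1+1/u), \tag{9}$$

where $g$ is increasing and concave, and $g(0)=0$. Lastly, $\mathrm{KL}(\mathrm{Poisson}(u')\,\|\,\mathrm{Poisson}(u))\le(u'-u)^2/u$.

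### A.1 Proof of Lemma 2

Let the pairs lie in the edge $e$. If $M$ is positive on all of them, they are covered by a non-empty family of distinct sets $F\subseteq e$, each of size at least two, and each the intersection of $e$ with an edge of $H$. Distinct intersections occur independently. Since $1/n\le\bar\rho^{\,(m+1)/2}$, a given $F$ occurs with probability at most

$$C\rho\,n^{-(|F|-2)}\le C\rho\,\bar\rho^{\,(|F|+1)(|F|-2)/2}=C(\rho/\bar\rho)\,\bar\rho^{\binom{|F|}2}.$$

There are boundedly many families, and each has $\sum_F\binom{|F|}2\ge j$. The claim follows since $\rho\le\bar\rho\le1$. ∎

### A.2 Proof of Lemma 3

The labelling $\psi'$ cuts class $j$ of $\psi$ into pieces. Let $r_j$ count its vertices outside a largest piece. Each vertex of the class is separated from at least $r_j$ others, so $|\mathcal P|\ge0.45L\sum_jr_j$.

Pieces of size exceeding $0.55L$ lie in distinct classes of $\psi'$, and we match the corresponding labels. A class without such a piece has $r_j\ge0.35L$, which is at least a quarter of its size. Hence $\Delta\le4\sum_jr_j$, which proves the first bound.

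Each pair in $\mathcal P$ lies in at least $cL^{m-2}$ members of $\mathcal F$, and each edge contains $s$ pairs. This proves the second bound. ∎

### A.3 Proof of Lemma 4

Let $c_0$ be a small constant, chosen below.

**Case $y>c_0k$.** Take $T=\sum_{\{i,j\}\in\mathcal P}M_{ij}$. This is a linear combination of the independent $H_e$, with coefficients in $[0,s]$. Under either labelling, its mean and variance are at most $C\rho|\mathcal P|$. No edge containing a pair of $\mathcal P$ is pure for $\psi'$, so

$$\mathsf E_\psi T-\mathsf E_{\psi'}T\ge c\varepsilon\mu L^{m-2}|\mathcal P|=c\varepsilon\rho|\mathcal P|/k^{m-2}.$$

Place $T_0$ midway between the means. Bernstein's inequality bounds each error probability by $\exp(-c\varepsilon^2\rho|\mathcal P|/k^{2m-4})$. By Lemma 3 and (4), this is at most $\exp(-c\Delta\Lambda)$.

**Case $y\le c_0k$.** Let $T$ be the largest size of a family of members of $\mathcal F$ that are cliques of $M$ and pairwise share at most one vertex. It depends only on the indicators $\mathbf 1\{H_e>0\}$. Since $\mu=o(1)$, the indicators in the unweighted setting have the law of those in a Poisson setting with parameters $(1+o(1))\mu$ and $(1+o(1))\varepsilon$. It therefore suffices to treat the Poisson setting.

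For either labelling, give the pure edges rate $\mu(1+u\varepsilon)$, where $0\le u\le1$. The two models agree at $u=0$, and

$$\frac{d}{du}\mathsf ET=\varepsilon\mu\sum_{e'\text{ pure}}\mathsf E\big[T(M+R_{e'})-T(M)\big].$$

Under $\psi$, adding $e'\in\mathcal F$ increases $T$ whenever $M$ vanishes on all pairs of $e'$. This has probability at least $1-C\rho\ge1/2$, so the sum is at least $|\mathcal F|/2$.

Under $\psi'$, a pure edge $e'$ is not in $\mathcal F$. Its increment is at most the number of $e\in\mathcal F$ that are cliques of $M+R_{e'}$ and satisfy $2\le|e\cap e'|<m$. Given $e$, at most $CL^{m-r}$ pure edges meet it in $r\ge2$ vertices. By Lemma 2 and (5), the sum is at most

$$C|\mathcal F|\sum_{r=2}^{m-1}L^{m-r}\bar\rho^{\,s-\binom r2}\le C|\mathcal F|\sum_{r=2}^{m-1}(y/k)^{m-r}\le|\mathcal F|/4$$

for small enough $c_0$. Thus $\mathsf E_\psi T-\mathsf E_{\psi'}T\ge\varepsilon\mu|\mathcal F|/4$. By Lemma 2 and (5), both means are at most $C\mu|\mathcal F|/x$.

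We use the following inequality of McDiarmid and Reed (2006); see also Boucheron et al. (2009). Let $f\ge0$ be a function of independent variables, and let $f_i$ be its infimum over the $i$th variable. Suppose that $f-f_i\le1$ for all $i$, and that $\sum_i(f-f_i)\le af$ with $a\ge1$. Then, for $u>0$, each of $\mathsf P(f\ge\mathsf Ef+u)$ and $\mathsf P(f\le\mathsf Ef-u)$ is at most $\exp\big(-u^2/(2a(\mathsf Ef+u))\big)$.

Switching off one indicator removes at most $s$ pairs, and so lowers $T$ by at most $s$. An optimal family is certified by at most $sT$ indicators, and switching off any other has no effect. The inequality therefore applies to $f=T/s$ with $a=s^2$. With $T_0$ midway between the means, each error probability is at most $\exp(-c\varepsilon^2\mu x|\mathcal F|)\le\exp(-c\Delta\Lambda)$. ∎

### A.4 Proof of Corollaries 6 and 7

By (2),

$$\frac{\Lambda}{\varepsilon^2\ln k}=\max\left\{\frac N{N_3},\ \min\left\{\frac N{N_1},\left(\frac{N_2}N\right)^{s-2}\right\}\right\}.$$

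Thus $\Lambda$ increases up to $N_+=n^{2m/(m+1)}$, decreases up to $N_-=(kn^m)^{2/(m+1)}$, and increases afterwards. The values at the turning points are

$$\Lambda(N_+)=\varepsilon^2\left(\frac{n^{1/(m+1)}}k\right)^{m-1},\qquad \Lambda(N_-)=\varepsilon^2\left(\frac{n^{m-1}}{k^{2m^2-m-5}}\right)^{1/(m+1)}.$$

The first is polynomially large if $\nu<\nu_1$, and bounded otherwise. The second is polynomially large if $\nu<\nu_0$, and polynomially small if $\nu>\nu_0$. Since $\ln k\asymp\ln n$, Theorem 1 gives zero error when $\Lambda\ge C\ln k$. Theorem 5 shows that the partition is hidden when $\Lambda\ll\ln k$. This proves Corollary 6.

In Corollary 7, we have $N=N_-\le n^{2-c}$, so Theorem 5 applies. The retained edges form an instance of the unweighted setting with $N=N_+$, where Theorem 1 gives zero error. ∎

### A.5 Proof of Lemma 9

Given $H-H'$, each observation determines the other. The difference of the informations is therefore at most $\mathrm{Ent}(H-H')$. By (9), subadditivity and concavity, the positive and the negative part of $H-H'$ each have entropy at most $n^mg(\delta/n^m)$. ∎

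### A.6 Proof of Lemma 10

Let $P$ be the mass function of $M$. By (8), $\phi_e(z)=\mu P(z-R_e)/P(z)$. On the support of $P$, define

$$\xi_\mu(z)=\mu+\frac{P(z+R_e)}{P(z)}=\mu\left(1+\frac1{\phi_e(z+R_e)}\right),$$

and put $\zeta=x\,\xi_\mu(M)/\mu$. We show that $\zeta$ is unlikely to be small.

**A bound with probability one half.** By Lemma 2 and (5),

$$\mathsf E\xi_\mu(M)\le\mu+\mathsf P(e\text{ is a clique of }M)\le C\mu/x,$$

so $\mathsf E\zeta\le C$.

Put $N=\mu\binom nm$. The Poisson entropy formula gives $\mathrm{Ent}(H)\ge N\ln(1/\mu)$. The entries of $M$ above the diagonal have a common mean in $[c\rho,1]$, and these means sum to $sN$. Hence (9) gives $\mathrm{Ent}(M)\le sN\ln(C/\rho)$. Applying (9) conditionally, and then (8) and symmetry, we get

$$\mathrm{Ent}(H)-\mathrm{Ent}(M)=\mathrm{Ent}(H\mid M)\le\sum_{e'}\mathsf Eg(\phi_{e'})=N\left(1+\mathsf E\ln\frac{\xi_\mu(M)}\mu\right).$$

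It follows that $\mathsf E\ln\xi_\mu(M)\ge\ln\rho^s-C$. Also $\xi_\mu\ge\mu$, so (5) yields $\mathsf E\ln\zeta\ge-C$. The positive part of $\ln\zeta$ has mean at most $\mathsf E\zeta\le C$, and so its negative part has bounded mean too. By Markov's inequality, $\mathsf P(\zeta\ge c_3)\ge1/2$ for some $c_3>0$. This constant works for every positive rate with $\rho\le1$.

**Amplification.** For any integer $j\ge1$, write $M=M_1+\dots+M_j$, with independent summands of rate $\mu/j$. Let $P_1$ be the law of one summand, and $P_2$ the law of the sum of the others. Then

$$P(z+R_e)\ge\sum_{z_1:\,P_1(z_1)>0}P_1(z_1+R_e)\,P_2(z-z_1).$$

Dividing by $P(z)$ shows that $\xi_\mu(M)\ge\mathsf E[\xi_{\mu/j}(M_i)\mid M]$ for each $i$.

Replacing $\mu$ by $\mu/j$ reduces $\max\{\mu,\rho^s\}$ by a factor of at most $j^s$. Hence the events $\{\xi_{\mu/j}(M_i)\ge c_3j^{-s}\mu/x\}$ are independent, and each has probability at least $1/2$. Let $G$ be the event that at least $j/4$ of them occur. Hoeffding's inequality gives $\mathsf P(G^c)\le\exp(-j/8)$. Averaging over $i$ gives $\zeta\ge(c_3/4)j^{-s}\,\mathsf P(G\mid M)$. By Markov's inequality,

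$$\mathsf P\big(\zeta<c_3j^{-s}/8\big)\le\mathsf P\big(\mathsf P(G^c\mid M)>1/2\big)\le2\exp(-j/8).$$

This holds for every $j$, so every negative moment of $\zeta$ is bounded by a constant.

**Moments.** Let $\tilde\phi=\phi_e(M+R_e)$, so that $\tilde\phi=(1+\tilde\phi)x/\zeta$. By (8) and Jensen's inequality,

$$\mu\,\mathsf E\tilde\phi^{2a}=\mathsf E\phi_e^{1+2a}\le\mathsf EH_e^{1+2a}\le C_a\mu.$$

The Cauchy–Schwarz inequality now gives $\mathsf E\phi_e^{1+a}=\mu\,\mathsf E\tilde\phi^a\le C_a\mu x^a$. ∎

### A.7 Proof of Lemma 11

By the binomial theorem,

$$\Psi=\sum_{\emptyset\ne F\subseteq\mathcal V\setminus\{v\}}(\kappa-1)^{|F|}\;\mathsf E\Big(\sum_{e\supseteq F\cup\{v\}}\phi_e\Big)^2.$$

Each inner sum is a conditional expectation of a function of the edges through $v$. Its second moment cannot decrease if we remove an independent part of the edges avoiding $v$. We may therefore assume that all rates are equal. Renaming the common rate $\mu$ changes $d$ and $x$ by constant factors and preserves $y\le k$.

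We split the original sum according to $r=|e\cap e'|$. The terms with $r=1$ vanish. By Lemma 10, those with $r=m$ contribute at most $C\kappa^{m-1}dx$.

For $r=2$, note that $\sum_{e\supseteq\{v,w\}}\phi_e=M_{vw}$ is Poisson with mean at most 1. These terms contribute at most $\kappa\sum_w\mathsf EM_{vw}^2\le Ckd$. This suffices, because $y\le k$ implies $k\le k^{m-1}x$.

For $3\le r<m$, put $B=\bar\rho^{-1/2}\ge n^c$. Since $\phi_{e'}$ vanishes unless $e'$ is a clique of $M$,

$$\phi_{e'}\le Bx\,\mathbf 1\{e'\text{ is a clique of }M\}+(Bx)^{-a}\phi_{e'}^{1+a}.$$

Multiply by $\phi_e$ and take expectations. We use (8) and Lemma 2 for the first term, and Hölder's inequality and Lemma 10 for the second. This gives

$$\mathsf E\phi_e\phi_{e'}\le C\mu xB\bar\rho^{\,s-\binom r2}+C_{a+1}\mu xB^{-a}.$$

For each $e$, there are at most $Cn^{m-r}$ choices of $e'$. By (5) and $r\ge3$, we have $Bn^{m-r}\bar\rho^{\,s-\binom r2}\le k^{m-r}$. Choose the constant $a$ so that $B^a\ge n^m$. The contribution is then at most $C\kappa^{r-1}dx\,k^{m-r}\le Cdk^{m-1}x$. ∎

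### A.8 Proof of Lemma 12

Let $Z$ be the count matrix of the edges avoiding $v$, and let $e_1,e_2,\dots$ be independent uniform edges through $v$. For $u\ge1$, define

$$h(u)=\mathrm{Ent}(e_1\mid Z+R_{e_1}+\dots+R_{e_u}).$$

By data processing, $h$ is non-decreasing. Also $0\le h\le m\ln n$.

Take independent $t\sim\mathrm{Poisson}(\tau)$ and $t_0\sim\mathrm{Poisson}(\lambda)$. Let $X$ consist of the first $t$ edges, and $X^0$ of the next $t_0$. The matrix $M$ determines $u=t+t_0$. Given $M$, the count $t$ is $\mathrm{Binomial}(u,\beta)$ and is independent of $(e_1,\dots,e_u)$, and each of these edges has law $\phi/u$. The law $\Pi_M$ is generated by taking $\mathrm{Poisson}(u\beta)$ many independent edges of law $\phi/u$.

By data processing and the chain rule, it suffices to compare the counts, and then the ordered edges given the count. The counts contribute at most $u\,\mathrm{KL}(\mathrm{Bernoulli}(\beta)\,\|\,\mathrm{Poisson}(\beta))\le u\beta^2$, whose mean is at most $4\tau^2/d$.

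The edges contribute nothing if $t\le1$. For $t\ge2$, revealed edges can be subtracted from $M$, so their expected contribution given $(t,t_0)$ is

$$t\,h(u)-\sum_{i=0}^{t-1}h(u-i)\le(t-1)\big(h(t_0+t)-h(t_0+1)\big).$$

Now average over $\lambda\in[d/4,d/2]$. Each value of $t_0$ receives probability at most $4/d$, and by telescoping,

$$\sum_{t_0\ge0}\big(h(t_0+t)-h(t_0+1)\big)\le(t-1)\,m\ln n.$$

The average contribution is thus at most $(4m\ln n/d)\,\mathsf E[t(t-1)]=4m\tau^2\ln n/d$. Some $\lambda$ does at least as well as the average. ∎

### A.9 Proof of Lemma 13

**Reduction to $1<y\le k$.** Put $\ell=|S|$. Comparing the law of $H^0+X^*$ given $S$ with the law of $H^0$, we obtain

$$J(\mu)\le I(S;H^0+X^*)\le\varepsilon^2\mu\,\mathsf E\tbinom\ell{m-1}=\frac{\varepsilon^2d}{k^{m-1}}. \tag{10}$$

This settles the case $y=1$.

The observation at rate $\mu$ is a sum of $j$ observations at rate $\mu/j$ that are independent given $S$. Hence $J(\mu)\le jJ(\mu/j)$. If $y>k$, let $\mu_*$ be the rate at which $y=k$, and take $j=\lceil\mu/\mu_*\rceil$. At rate $\mu/j$ we have $ck\le y\le k$, and by (4) the value of $\Lambda$ is at most $C/j$ times the original one.

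We may therefore assume $1<y\le k$, so that $c\sqrt n\le d\le n^{1-c}$. Put $\beta_0=\varepsilon/k^{m-1}$. Then $\beta_0\ge n^{-C}$, and

$$\Lambda\asymp\beta_0^2dk^{m-1}x\ \ge\ \beta_0^2dk\ \ge\ \beta_0^2d\ln n. \tag{11}$$

**Making the planted edges uniform.** Given $S$, the number $t$ of edges in $X^*$ is Poisson with mean $\tau_\ell=\varepsilon\mu\binom\ell{m-1}$. We have $\mathsf E\tau_\ell^2\le C\beta_0^2d^2$. Call $(\ell,t)$ *regular* if $L/2\le\ell\le2L$ and $t\le\ell/(2m)$. For $\ell\le2L$, we have $\tau_\ell\le C\beta_0d=o(L)$. Chernoff bounds therefore give $\mathsf E[t\,\mathbf 1\{\text{not regular}\}]\le\exp(-cL)$.

Construct $X$ as follows. Draw $t$ independent uniform edges through $v$, without reference to $S$. If $(\ell,t)$ is regular, relabel the vertices other than $v$ in their union by a uniformly random injection into $S$. Otherwise, leave them unchanged. Let $V(X)$ be the set of vertices other than $v$ covered by $X$. Put $U(X)=V(X)$ in the regular case, and $U(X)=\emptyset$ otherwise.

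Given $(\ell,t)$, the set $S$ is uniform, so the injection is a uniform injection into $\mathcal V\setminus\{v\}$. It follows that $X$ still consists of $t$ independent uniform edges through $v$. Moreover, given $\ell$ and $X$, the set $S$ is uniform among the $\ell$-subsets of $\mathcal V\setminus\{v\}$ that contain $U(X)$. Denote this law by $K(\cdot\mid X)$.

To couple $X$ with $X^*$, fix $S$ and a regular $t$, and run the construction one edge at a time. Given the past, the $i$th edge shares only $v$ with the earlier ones with probability at least $1-C(i-1)/n$. In that case, its other $m-1$ vertices are mapped uniformly into the unused part of $S$. Its conditional law is thus within total variation distance $C(i-1)/L$ of that of an edge of $X^*$. Successive maximal couplings give

$$\mathsf E\sum_e|X_e-X_e^*|\le\frac{C\,\mathsf E[t(t-1)]}L+2\exp(-cL)\le\frac{C\beta_0^2d^2k}n.$$

By Lemma 9, replacing $X^*$ by $X$ changes the information by at most $C\beta_0^2dk\cdot(d\ln n)/n\le C\Lambda$. From now on, let $M=\partial(H^0+X)$.

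**Fixing the class size.** Given $\ell$, the hypergraph $H^0+X$ differs in law from $H^0$ only in that the mean number of edges through $v$ is $d+\tau_\ell$. Hence $I(\ell;M)\le\mathsf E\tau_\ell^2/d\le C\beta_0^2d\le C\Lambda$. If $\ell\notin[L/2,2L]$, then $S$ and $M$ are conditionally independent. It remains to bound $I(S;M)$ for a fixed $\ell\in[L/2,2L]$.

Take $\tau=\tau_\ell$, and choose $\lambda$ by Lemma 12. Reduce the mean number of edges of $H^0$ through $v$ from $d$ to $\lambda$. This removes an independent summand from $M$, and so cannot decrease the information. We keep the names $H$ and $M$ for the resulting hypergraph and its matrix. Since $\tau=o(d)$, Lemma 11 also applies to $H$. Moreover, $\beta\le C\beta_0$.

**Comparison with independent edges.** Let $Q$ be the uniform law on $\ell$-subsets of $\mathcal V\setminus\{v\}$, and let $Q_M=\mathsf E_{X'\sim\Pi_M}K(\cdot\mid X')$. Then

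$$I(S;M)=\mathsf E\,\mathrm{KL}(P_{S\mid M}\,\|\,Q_M)+\mathsf E\ln\frac{Q_M(S)}{Q(S)}. \tag{12}$$

The laws $P_{S\mid M}$ and $Q_M$ are the images of $P_{X\mid M}$ and $\Pi_M$ under $K$. By data processing and Lemma 12, the first term is at most $C\beta_0^2d\ln n$.

For the second term, let $\pi_j=\prod_{i=0}^{j-1}\frac{\ell-i}{n-1-i}$ be the $Q$-probability of containing a given $j$-set. Write $U=U(X)$ and $U'=U(X')$. Both sets have size at most $\ell/2$, and the factors of $\pi_j$ decrease with $i$. Therefore

$$\sum_S\frac{K(S\mid X)K(S\mid X')}{Q(S)}=\frac{\pi_{|U\cup U'|}}{\pi_{|U|}\pi_{|U'|}}\le\frac{\pi_{|U'\setminus U|}}{\pi_{|U'|}}\le\left(\frac{2n}\ell\right)^{|U\cap U'|}\le\prod_{e'\ni v}\kappa^{X'_{e'}|e'\cap V(X)|}.$$

Apply Jensen's inequality to $S$ given $(X,M)$, and then use the generating function of $\Pi_M$. The second term of (12) is at most

$$\beta\,\mathsf E\sum_{e'\ni v}\phi_{e'}\left(\kappa^{|e'\cap V(X)|}-1\right). \tag{13}$$

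Counting the edges of $X$ with multiplicity, we have

$$\kappa^{|e'\cap V(X)|}-1\le\sum_{e\ni v}X_e\left(\kappa^{|e\cap e'|-1}-1\right)+\kappa^{m-1}\mathbf 1\{e'\setminus\{v\}\text{ meets at least two edges of }X\}.$$

Given $H$, each edge through $v$ belongs to $X$ independently with probability $\beta$. The first part therefore contributes $\beta^2\Psi$ to (13).

At most $D_{e'}=\sum_{w\in e'\setminus\{v\}}M_{vw}$ edges of $H$ through $v$ meet $e'\setminus\{v\}$. The indicator thus has conditional mean at most $\beta^2D_{e'}^2$. By (8), $\mathsf E[\phi_{e'}D_{e'}^2]\le\mu\,\mathsf E(D_{e'}+m-1)^2\le C\mu$. The second part therefore contributes at most $C\beta^3k^{m-1}d\le C\beta_0^2d$.

Combining these estimates with Lemma 11 and (11), we conclude that

$$I(S;M)\le C\beta_0^2d\left(\ln n+k^{m-1}x+1\right)\le C\Lambda.\qquad∎$$

## References

S. Agarwal, J. Lim, L. Zelnik-Manor, P. Perona, D. Kriegman and S. Belongie. Beyond pairwise clustering. In *CVPR*, 2005.

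K. Alaluusua and B. R. Vinay Kumar. Planted clique detection and recovery from the hypergraph adjacency matrix. arXiv:2604.08691, 2026.

B. Bollobás. The chromatic number of random graphs. *Combinatorica*, 8:49–55, 1988.

S. Boucheron, G. Lugosi and P. Massart. On concentration of self-bounding functions. *Electronic Journal of Probability*, 14:1884–1899, 2009.

G. Bresler, C. Guo and Y. Polyanskiy. Thresholds for reconstruction of random hypergraphs from graph projections. In *COLT*, 2024. arXiv:2502.08840.

G. Bresler, C. Guo, Y. Polyanskiy and A. Yao. Partial and exact recovery of a random hypergraph from its graph projection. arXiv:2502.14988, 2025.

Y. Chen and J. Xu. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. *Journal of Machine Learning Research*, 17, 2016.

S. Cole and Y. Zhu. Exact recovery in the hypergraph stochastic block model: a spectral algorithm. *Linear Algebra and its Applications*, 593, 2020. arXiv:1811.06931.

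J. Gaudio and N. Joshi. Community detection in the hypergraph SBM: exact recovery given the similarity matrix. In *COLT*, 2023.

L. Gavalakis and I. Kontoyiannis. An information-theoretic proof of a finite de Finetti theorem. *Electronic Communications in Probability*, 26, 2021.

D. Ghoshdastidar and A. Dukkipati. Uniform hypergraph partitioning: provable tensor methods and sampling techniques. *Journal of Machine Learning Research*, 18:1–41, 2017. arXiv:1602.06516.

C. Kim, A. S. Bandeira and M. X. Goemans. Stochastic block model for hypergraphs: statistical limits and a semidefinite programming approach. arXiv:1807.02884, 2018.

I. Kontoyiannis, P. Harremoës and O. Johnson. Entropy and the law of small numbers. *IEEE Transactions on Information Theory*, 51:466–472, 2005.

J. Liang, C. Ke and J. Honorio. Information theoretic limits of exact recovery in sub-hypergraph models for community detection. arXiv:2101.12369, 2021.

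C. McDiarmid and B. Reed. Concentration for self-bounding functions and an inequality of Talagrand. *Random Structures and Algorithms*, 29:549–557, 2006.

A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19:385–403, 2008.

A. Morgan and C. Guo. Achievability of heterogeneous hypergraph recovery from its graph projection. arXiv:2603.01268, 2026.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.
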